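\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{as}{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\se}{\widehat{\mathrm{se}}}

\title{\bf Multi-source Learning with Hidden Source Labels:\\ Statistical and Computational Limits under Sparse Gaussian Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

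\begin{abstract}
Multi-source calibration estimates a target parameter from a pooled sample, but it uses the source label of each record to fit the density ratios. We ask what is lost when these labels are hidden. We study the target mean of a bounded response with an arbitrary outcome regression. The target covariates are centered Gaussian with an unknown well-conditioned covariance, and a fixed number of sources are exponential tilts of the target with $s$-sparse coefficients of bounded norm. The sources need not be separated. Rates and thresholds are stated up to factors $n^{o(1)}$, with the dimension polynomial in the sample size $n$ and, for lower bounds, of larger order than $s^2$. With unlimited computation, the minimax rate is $n^{-1/2}+s/n$ with or without labels. For sources of comparable size with about $m$ labels revealed, we construct a polynomial-time calibration estimator that gives root-$n$ confidence intervals when $s^2\ll m+\sqrt n$. This condition is necessary for statistical query and low-degree estimators. Hiding all labels thus moves the sparsity threshold from $n^{1/2}$ to $n^{1/4}$. For three or more sources, this holds for all polynomial-time estimators under a partite version of the planted clique conjecture. With no labels and $s\ll\sqrt n$, we also obtain the rate beyond the threshold as a function of the smallest source share, with matching statistical query and low-degree lower bounds.
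\end{abstract}

\section{Introduction}

Responses are often available from several source populations and absent from the population of interest. If the conditional law of the response is shared, the sources can be pooled and reweighted to the target. \citet{ZKQ} developed this approach for high-dimensional covariates. Their starting point is that the inverse density ratio of the pooled sample is a convex combination of the inverse ratios of the sources. They fit sparse working models source by source and calibrate the pooled sample to the span of the fits. For a common sparsity $s$, their inference requires $s\ll n^{1/3}$, up to logarithms.

The label that records which source a unit came from enters this procedure only through the preliminary fits. Neither the target parameter nor the ideal weights depend on it. In practice the label may be withheld, or the sources may be latent subpopulations. \citet{XQ} proposed multiply robust inference for such data, under the condition that the component models are estimated at Lasso rates. This condition is problematic when the components overlap heavily or one of them is rare. It is therefore unclear whether the span structure is enough for root-$n$ inference, or whether the labels are doing essential work.

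For a single sparse propensity model, root-$n$ inference with an arbitrary outcome regression is possible when $s\ll\sqrt n/\log p$ \citep{WS,LWW}; see also \citet{Tan}. Conditions of this order are necessary in related problems \citep{CG}. \citet{Gu} remove the first-order error of a general nuisance class by balancing over the whole class, which for a sparse mixture is a nonconvex search. A separate literature concerns detecting and learning sparse Gaussian mixtures, where efficient methods appear to need $s^2$ samples in place of $s$ \citep{VA,FLWY,BB}, and \citet{AN} study the effect of a few labels on classification. These results do not give the accuracy of a tractable estimator of a target mean. That accuracy depends on how the unlearned part of the mixture interacts with the unlearned part of the outcome regression.

In this work, we answer the question for sparse Gaussian mean shifts, the first simulation design of \citet{ZKQ}. The covariance is unknown, the number of sources is fixed, and the bounded response has an arbitrary regression function. We have three main contributions, stated here up to factors $n^{o(1)}$ and with $s^2=o(p)$ for the lower bounds.

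First, we construct a polynomial-time estimator that needs no clustering and no separation between the sources. If the sources have comparable sizes and about $m$ labels are revealed, it gives root-$n$ confidence intervals when
\begin{equation}\label{eq:threshold}
s^2\ll m+\sqrt n .
\end{equation}

Second, we show that the labels are a computational resource. With unlimited computation, root-$n$ inference is possible for $s\ll\sqrt n$ with no labels, and the labels do not improve the minimax rate. Yet \eqref{eq:threshold} is necessary for statistical query and low-degree estimators. With no labels and at least three sources, it is necessary for every polynomial-time estimator, under a planted clique conjecture of \citet{BB}. In these senses, hiding the labels raises the sample size needed for root-$n$ inference from $s^2$ to $s^4$.

Third, with no labels and $s\ll\sqrt n$, we find the whole rate function, with matching statistical query and low-degree lower bounds. It is not obtained by replacing $s$ by $s^2$ in the minimax rate. For sources of comparable size it is
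\[
n^{-1/2}+\min\{s^3n^{-5/4},\,s^{3/2}n^{-3/4}\}.
\]
If a source may have a share as small as $s/\sqrt n$, it is $s/\sqrt n$.

Section~\ref{sec:setting} describes the model. Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:asym} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material (SM) that follows.

\section{Setting and Examples}\label{sec:setting}

We observe $n$ independent records. A record comes from the pooled source population $\F$ if $D=1$ and from the target population $\Q$ if $D=0$. We see $D$ and the covariates $X\in\mathbb R^p$, and we see the response $Y$ when $D=1$. The pooled population is $\F=\sum_{u=1}^g a_u\F_u$. The label $u$ of each source record is revealed independently with known probability $m/n$. Thus $m=n$ is the fully labeled case, and $m=0$ hides every label. The parameter is $\beta_0=\E_{\Q}(Y)$. Fix an integer $g\ge2$ and a constant $B\ge2$.

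\begin{as}\label{as:model}
(i) The law of $Y$ given $X$ is the same under $\Q,\F_1,\ldots,\F_g$, with $|Y|\le1$ and $\mathrm{Var}(Y\mid X)\ge1/B$.
(ii) $X\sim\cN(0,\Sigma)$ under $\Q$ and $X\sim\cN(\Sigma\gamma_u,\Sigma)$ under $\F_u$. The eigenvalues of $\Sigma$ lie in $[1/B,B]$, $|\gamma_u|_0\le s$ and $|\gamma_u|_2\le B$.
(iii) $\min_u a_u\ge\alpha$, and $\kappa=\PP(D=1)\in[1/B,1-1/B]$.
\end{as}

\begin{as}\label{as:regime}
$s=\lfloor n^\sigma\rfloor$ for a fixed $\sigma\in(0,1)$, $s\le p\le n^B$, $1/n\le\alpha\le1/(2g)$ and $0\le m\le n$.
\end{as}

Let $\cP$ be the set of laws satisfying Condition~\ref{as:model}. The vectors $\gamma_u$ may be close or equal. No model is imposed on the outcome regression $\mu(x)=\E(Y\mid X=x)$.

Each source is a sparse exponential tilt of the target, so the pooled density ratio $w=d\Q_X/d\F_X$ satisfies
\[
\frac1{w(x)}=\sum_{u=1}^g a_u\exp(\gamma_u^\T x-\gamma_u^\T\Sigma\gamma_u/2).
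\]
This is an instance of the span condition of \citet{ZKQ}. The propensity score $\pi(x)=\PP(D=1\mid X=x)$ is
\begin{equation}\label{eq:pi}
\pi(x)=\Pi\{(b_u^0+\gamma_u^\T x)_{u\le g}\},\qquad
\Pi(\ell)=\frac{\sum_ue^{\ell_u}}{1+\sum_ue^{\ell_u}},
\end{equation}
where $b_u^0=\log\{a_u\kappa/(1-\kappa)\}-\gamma_u^\T\Sigma\gamma_u/2$.

\medskip
{\bf Motivating example.} The right heart catheterization data analyzed by \citet{XQ} were collected at five medical centers, and the released file does not identify the subgroups. An analyst who wants to transport an outcome mean from such a file to a new population has $m=0$. If the data holder agrees to identify the center for a random subset of records, then $0<m<n$. Our results indicate how large that subset has to be.

\section{Calibration with Hidden Sources}\label{sec:method}

The estimator does not try to identify the sources. It builds a polynomially long list that contains a rough approximation to each $\gamma_u$, and then calibrates away several orders of the approximation error. It uses $s$, $g$, $B$ and $m$, but not $\Sigma$, $\kappa$ or $\alpha$. Split the records into folds $I_1,\ldots,I_4$ of size $\lfloor n/4\rfloor$, and put
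\[
\eta=\min\Big\{1,\frac{s}{m+\sqrt n}\Big\},\qquad K=\lfloor1/\sigma\rfloor,\qquad \Lambda=\exp\{(\log n)^{2/3}\}.
\]
Note that $\Lambda=n^{o(1)}$. For matrices, $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise norms.

\subsection{Candidate shifts}\label{sec:list}

Let $\wh\Sigma_0$ and $\wh\Sigma_1$ be the averages of $XX^\T$ over the target and the source records in $I_1$. For a vector $v$, obtain $[v]_s$ by projecting $v$ on the Euclidean ball of radius $B$ and keeping the $s$ entries of largest magnitude.

Suppose $m<\sqrt n$. The matrix $M=\sum_ua_u\gamma_u\gamma_u^\T$ satisfies $\Sigma M\Sigma=\E_\F(XX^\T)-\Sigma$. As in differential network estimation \citep{ZCL}, we estimate it by
\begin{equation}\label{eq:M}
\wh M\in\operatorname*{argmin}_{A=A^\T}\big\{|A|_1:\ |\wh\Sigma_0A\wh\Sigma_0-\wh\Sigma_1+\wh\Sigma_0|_\infty\le n^{-1/2}\log n\big\}.
\end{equation}
In the span of the $g$ leading eigenvectors of $\wh M$, take a grid of $O(n^g)$ points that is a $1/n$-net of the ball of radius $B$. Let $\cT$ consist of $[v]_s$ for $v$ in this grid. Searching a principal subspace is a standard device for Gaussian mixtures \citep{VW,DWYZ}.

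Suppose $m\ge\sqrt n$. For each source with $n_u>0$ labeled records in $I_1$, with covariate mean $\bar X_u$, compute the Dantzig-type estimate \citep{CT}
\begin{equation}\label{eq:dantzig}
\wh\gamma_u\in\operatorname*{argmin}_\gamma\big\{|\gamma|_1:\ |\wh\Sigma_0\gamma-\bar X_u|_\infty\le n_u^{-1/2}\log n\big\}.
\end{equation}
Let $\cT$ consist of $0$ and the vectors $[\wh\gamma_u]_s$. Here and below, an infeasible program returns zero and ties are broken by a fixed rule.

\subsection{Working models and their derivatives}

Let $\cL$ be the list of all functions $\Pi\{(b_u+t_u^\T x)_{u\le g}\}$ with $t_u\in\cT$ and $b_u\in n^{-1}\mathbb Z\cap[-2\log n,\log n]$. For each member of the list, each $1\le k\le K$, and all indices $u_1,\ldots,u_k\le g$ and $j_1,\ldots,j_k\le p$, form
\begin{equation}\label{eq:dict}
\frac{(\partial_{u_1}\cdots\partial_{u_k}\Pi)\{(b_u+t_u^\T x)_{u\le g}\}}{\min_{l\le k}\exp(b_{u_l})}\;x_{j_1}\cdots x_{j_k}.
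\end{equation}
Truncate these functions to $[-\Lambda,\Lambda]$ and call the resulting dictionary $\cH$. Define
\[
\cW(L)=\Big\{\pi_0+\sum_{h\in\cH}\theta_hh:\ \pi_0\in\cL,\ |\theta|_1\le L\Big\}.
\]
Take $L=\Lambda(s\eta)^{1/2}$. Minimize $\sum_{i\in I_2}\varrho\{D_i-v(X_i)\}$ over $v\in\cW(L)$, where $\varrho(z)=z^2$ for $|z|\le1$ and $\varrho(z)=2|z|-1$ otherwise. This is one convex program for each $\pi_0$. Let $\wh\pi$ be the minimizer truncated to $[1/\Lambda,1]$.

\subsection{Debiased calibration}

The calibration functions are
\[
\Psi=\{(\pi_0-\wh\pi)/\wh\pi:\pi_0\in\cL\}\cup\{h/\wh\pi:h\in\cH\}.
\]
Split $I_4$ into $J=\lceil\log n\rceil$ blocks of equal size $N$, discarding any remainder, and let $\PP_j$ denote the average over block $j$. Put $\lambda^2=N^{-1}\log\{n(|\cL|+|\cH|)\}$. In each block, choose predictions $f_i\in[-\Lambda,\Lambda]$ that minimize $\PP_j(|f|-1)_+$ subject to
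\begin{equation}\label{eq:cal}
\bigg|\PP_j(\psi f)-\frac1{|I_3|}\sum_{i\in I_3}\frac{\psi(X_i)D_iY_i}{\wh\pi(X_i)}\bigg|
\le\Lambda^2\lambda\big\{(\PP_j\psi^2)^{1/2}+\Lambda^2\lambda\big\}\quad\text{for all }\psi\in\Psi.
\end{equation}
This linear program uses only the covariates of the block, a device due to \citet{WS}. They balance first derivatives at one fitted model, as \citet{ZKQ} do for each working model. We balance derivatives up to order $K$ at every member of $\cL$.

The hidden-source calibration (HSC) estimator $\wh\beta$ solves $\sum_j\PP_j\xi(\beta)=0$, where
\[
\xi_i(\beta)=D_i\frac{1-\wh\pi(X_i)}{\wh\pi(X_i)}(Y_i-f_i)+(1-D_i)(f_i-\beta).
\]
Its standard error is $\se=[\sum_j\{\PP_j\xi(\wh\beta)\}^2]^{1/2}/\sum_j\PP_j(1-D)$.

For fixed $g$, $B$ and $\sigma$, the sets $\cL$ and $\cH$ have polynomial size, so $\wh\beta$ is computable in polynomial time. As usual, we count real arithmetic operations and ignore numerical rounding.

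For comparison, the \emph{exhaustive} estimator takes $\cT$ to be a $1/n$-net of all $s$-sparse vectors of norm at most $B$, of size $\{O(np)\}^s$, together with $\cH=\emptyset$ and $L=0$. It uses no labels and takes exponential time.

\section{Asymptotic Results}\label{sec:asym}

Conditions~\ref{as:model} and \ref{as:regime} are in force throughout. Upper bounds in probability and convergence in distribution are uniform over $\cP$. We say that an estimator \emph{gives root-$n$ inference} if
\[
(\wh\beta-\beta_0)/\se\overset{d}{\to}\cN(0,1)\quad\text{and}\quad\se=O_p(n^{-1/2}).
\]
The first theorem is the benchmark without computational constraints.

\begin{theorem}\label{thm:stat}
(i) For every $\epsilon>0$, the exhaustive estimator has error $O_p(n^{-1/2}+n^\epsilon s/n)$. It gives root-$n$ inference if $\sigma<1/2$.

(ii) Suppose $p\ge s^2$. There is $c>0$ such that, for large $n$, every estimator $\widetilde\beta$ satisfies
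\[
\sup_{P\in\cP}P\{|\widetilde\beta-\beta_0|\ge c(n^{-1/2}+s/n)\}\ge1/4,
\]
even if all labels are revealed.
\end{theorem}

So the labels do not affect the minimax exponent. Part (i) follows the balancing principle of \citet{WS} and \citet{Gu}, and part (ii) is a lower bound of the type in \citet{CG}. To describe polynomial-time estimation, define
\begin{equation}\label{eq:rate}
\delta^2=\min(1,\eta/\alpha),\qquad
T_k=\eta\,\delta^{k-2}\min\Big(1,\frac{s^{k/2}}{\sqrt n}\Big),\qquad R_n=\max_{k\ge2}T_k.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose $\eta\le n^{-c_0}$ for some $c_0>0$. For every $\epsilon>0$, the polynomial-time HSC estimator satisfies
\[
\wh\beta-\beta_0=O_p(n^{-1/2}+n^\epsilon R_n).
\]
It gives root-$n$ inference if $R_n\le n^{-1/2-c_0}$.
\end{theorem}

The terms in \eqref{eq:rate} can be read as follows. Source $u$ is located with squared error about $\eta/a_u$. This leaves a degree-$k$ error of size $\eta\delta^{k-2}$ in the propensity score, spread over about $s^k$ monomials. Calibration controls the outcome residual along each monomial to about $n^{-1/2}$, which gives the last factor of $T_k$. Since $R_n\le\eta$, the HSC estimator attains the rate of Theorem~\ref{thm:stat} when $m=n$.

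We next consider two standard restricted classes of estimators. A \emph{statistical query} (SQ) estimator \citep{Feldman} adaptively submits functions $q$ of one record, with values in $[0,1]$. An oracle may answer with any number within
\[
\max\big[1/n,\ \{Pq(1-Pq)/n\}^{1/2}\big]
\]
of the mean $Pq$. Computation between queries is unrestricted. An estimator has \emph{degree at most $d$} if it is a sum of square-integrable functions of at most $d$ records each \citep{BBHLS}. This class contains all polynomials of degree $d$ and all square-integrable U-statistics of order $d$.

\begin{theorem}\label{thm:lower}
Suppose $p\ge s^2$. Put $R_n^*=R_n$ if $m=0$ and $\sigma<1/2$, and $R_n^*=T_2$ otherwise. For every $\epsilon>0$ there is $c>0$ such that the following hold for large $n$.

(i) For every SQ estimator with at most $\exp(n^c)$ queries, there are a law in $\cP$ and a valid oracle under which the error is at least $n^{-\epsilon}(n^{-1/2}+R_n^*)$ with probability at least $1/3$.

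(ii) Every estimator of degree at most $n^c$ has root mean squared error at least $n^{-\epsilon}(n^{-1/2}+R_n^*)$ under some law in $\cP$.
\end{theorem}

To cover all polynomial-time estimators, we use the $k$-partite bipartite planted clique conjecture of \citet{BB}, in the following form.

\begin{as}\label{as:pc}
Consider a binary matrix with $p$ columns and $k_0\ell$ rows, the rows being split into $k_0$ known blocks of size $\ell$. Under the null, the entries are independent fair bits. Under the alternative, $s$ columns and one row from each block are chosen uniformly at random, and the entries at their intersections are set to one. If $k_0\ell$ and $p$ are polynomially related, $k_0=o(\sqrt{k_0\ell})$ and $s=o(\sqrt p)$, then no randomized polynomial-time test has a sum of error probabilities with upper limit below one.
\end{as}

\begin{theorem}\label{thm:pc}
Suppose Condition~\ref{as:pc} holds, $g\ge3$, $m=0$ and $s^2=o(p)$. There is $c>0$ such that, for every $\epsilon>0$ and every randomized polynomial-time estimator $\widetilde\beta$,
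\[
\limsup_{n\to\infty}\ \sup_{P\in\cP}P\big\{|\widetilde\beta-\beta_0|\ge c\min(1,n^{-\epsilon}s^2/n)\big\}\ge1/2 .
\]
Thus no such estimator is uniformly root-$n$ consistent if $\sigma>1/4$, or uniformly consistent if $\sigma>1/2$.
\end{theorem}

All the lower bounds hold even if $\Sigma=I_p$ and $\kappa=1/2$ are known. For sources of comparable size, the theorems combine as follows.

\begin{corollary}\label{cor}
Let $\alpha$ and $c_0>0$ be fixed, and let $p\ge s^2$.

(i) If $s^2\le n^{-c_0}(m+\sqrt n)$, the HSC estimator gives root-$n$ inference. If $s^2\ge n^{c_0}(m+\sqrt n)$, the lower bounds of Theorem~\ref{thm:lower} exceed $n^{-1/2}$ by a power of $n$ for small $\epsilon$.

(ii) If $m=0$ and $\sigma<1/2$, the common rate in Theorems~\ref{thm:upper} and \ref{thm:lower} is
\[
n^{-1/2}+R_n\asymp
\begin{cases}
n^{-1/2},&0<\sigma\le1/4,\\
s^3n^{-5/4},&1/4\le\sigma\le1/3,\\
s^{3/2}n^{-3/4},&1/3\le\sigma<1/2.
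\end{cases}
\]
\end{corollary}

For example, at $s\asymp n^{1/3}$ the minimax rate is $n^{-1/2}$, while the rate in part (ii) is $n^{-1/4}$. Revealing about $n^{2/3+\epsilon}$ labels restores root-$n$ inference in polynomial time. Rare hidden sources cost more. If $m=0$, $\sigma<1/2$ and $\alpha\le s/\sqrt n$, then $\delta=1$ and $R_n=s/\sqrt n$. Theorem~\ref{thm:lower} then excludes the root-$n$ rate, for its two classes, however small $\sigma>0$ is.

\section{Discussion}\label{sec:disc}

In the Gaussian shift model, the span condition contains enough information for root-$n$ inference up to the usual sparsity limit. Using that information efficiently is a separate problem, which about $s^2$ labels solve when the sources have comparable sizes. Our lower bounds do not contradict \citet{ZKQ} or \citet{XQ}, whose theories assume accurate fits of the component models. They show what is lost when such fits are not supplied. They concern the density ratio branch of multiple robustness, where the outcome regression is unrestricted.

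The results have several limits. The HSC estimator is not itself an SQ or low-degree estimator. Theorem~\ref{thm:lower} is therefore the customary evidence for its optimality, and only Theorem~\ref{thm:pc} applies to all polynomial-time methods. With partially revealed labels, we determine the root-$n$ threshold for sources of comparable size, but not the rate beyond it. We do not resolve factors $n^{o(1)}$, and we do not claim semiparametric efficiency. The polynomial running time has a large exponent, so a practical version remains to be developed. Non-Gaussian targets and general estimating equations are also left open.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line and depend only on $g$, $B$, $\sigma$, $c_0$ and $\epsilon$. We write $\|\cdot\|$ for the $L_2$ norm under the marginal law of $X$. This law is a mixture of Gaussians with bounded means and covariances, so $v^\T X$ has sub-Gaussian norm at most $C|v|_2$ for every $v$. Some source has $a_u\ge1/g$, and for that source $1/\pi(x)\le1+C\exp(|\gamma_u^\T x|)$. Hence
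\begin{equation}\label{eq:overlap}
\E\{\pi(X)^{-4}\}\le C,\qquad\PP\{\pi(X)<1/\Lambda\}\le1/n.
\end{equation}

\section{Approximation of the propensity score}

\begin{lemma}\label{lem:list}
Suppose $\eta\le n^{-c_0}$. With probability tending to one, the set $\cT$ of Section~\ref{sec:list} contains $t_1,\ldots,t_g$ with $a_u|\gamma_u-t_u|_2^2\le C\eta\log^2n$ for all $u$.
\end{lemma}

\begin{proof}
Projection on the ball does not increase the distance to $\gamma_u$, and keeping the $s$ largest entries at most doubles it. Thus
\begin{equation}\label{eq:ht}
|[v]_s-\gamma_u|_2\le2|v-\gamma_u|_2.
\end{equation}
Put $\tau=n^{-1/2}\log n$, and write $\wh\Sigma_0=A^\T A$, where $A$ is the normalized target design matrix. The following facts hold with probability tending to one. The fold contains at least $cn$ target records and $cn$ source records. By Bernstein's inequality and a union bound, all entries of
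\[
\wh\Sigma_0-\Sigma,\qquad\wh\Sigma_1-\Sigma-\Sigma M\Sigma,\qquad(\wh\Sigma_0-\Sigma)\gamma_u
\]
are at most $C(\log n/n)^{1/2}=o(\tau)$ in absolute value. In particular, the columns of $A$ have norm at most $C$.

Theorem 1 of \citet{RWY} states that, for a normalized design with $n_0$ independent $\cN(0,\Sigma)$ rows,
\[
|Av|_2\ge|\Sigma^{1/2}v|_2/4-9\big(\max_j\Sigma_{jj}\log p/n_0\big)^{1/2}|v|_1\quad\text{for all }v,
\]
with probability at least $1-Ce^{-cn_0}$. Hence we may also assume
\begin{equation}\label{eq:re}
|Av|_2\ge c|v|_2-\tau|v|_1\quad\text{for all }v.
\end{equation}

\emph{The case $m<\sqrt n$.} Here $s/\sqrt n\le2\eta$, so $s\tau\to0$. Since $\wh\Sigma_0M\wh\Sigma_0=\sum_ua_u(\wh\Sigma_0\gamma_u)(\wh\Sigma_0\gamma_u)^\T$, the matrix $M$ is feasible in \eqref{eq:M}. It has at most $gs^2$ nonzero entries. Therefore $\Delta=\wh M-M$ satisfies
\[
|\Delta|_1\le Cs\|\Delta\|_F,\qquad|\wh\Sigma_0\Delta\wh\Sigma_0|_\infty\le2\tau.
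\]
For a matrix $W$ with columns $W_i$, \eqref{eq:re} gives $\|AW\|_F\ge c\|W\|_F-\tau(\sum_i|W_i|_1^2)^{1/2}$. For $W=\Delta$, the last square root is at most $|\Delta|_1$. For $W=\Delta A^\T$, Minkowski's inequality bounds it by $\sum_j|A\Delta_j|_2\le C|\Delta|_1$. Applying the two bounds in turn,
\[
\|A\Delta A^\T\|_F\ge c\|\Delta\|_F-C\tau|\Delta|_1\ge(c/2)\|\Delta\|_F.
\]
Also $\|A\Delta A^\T\|_F^2=\mathrm{tr}(\Delta\wh\Sigma_0\Delta\wh\Sigma_0)\le2\tau|\Delta|_1$. It follows that $\|\Delta\|_F\le Cs\tau$.

Let $v$ be a unit vector orthogonal to the $g$ leading eigenvectors of $\wh M$. Since $M$ is positive semidefinite of rank at most $g$, Weyl's inequality gives $v^\T\wh Mv\le\|\Delta\|_F$. Then
\[
a_u(\gamma_u^\T v)^2\le v^\T Mv\le2\|\Delta\|_F.
\]
So the squared distance from $\gamma_u$ to the leading subspace is at most $Cs\tau/a_u$. The net property and \eqref{eq:ht} finish this case.

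\emph{The case $m\ge\sqrt n$.} Here $s/m\le2\eta$. If $ma_u<s$, take $t_u=0$. Otherwise, with probability tending to one, $n_u\ge cma_u$ and $|\bar X_u-\Sigma\gamma_u|_\infty\le C(\log n/n_u)^{1/2}$. Then $\gamma_u$ is feasible in \eqref{eq:dantzig}, and $v=\wh\gamma_u-\gamma_u$ satisfies $|v|_1\le2\sqrt s|v|_2$. Since $\sqrt s\tau\to0$, \eqref{eq:re} yields
\[
c|v|_2^2\le v^\T\wh\Sigma_0v\le2n_u^{-1/2}(\log n)|v|_1.
\]
Thus $|v|_2^2\le Cs\log^2n/(ma_u)$, and \eqref{eq:ht} completes the proof.
\end{proof}

From now on we condition on $I_1$, and write $\mathcal A(L)=\min_{v\in\cW(L)}\|v-\pi\|$.

\begin{lemma}\label{lem:taylor}
Let $t_1,\ldots,t_g\in\cT$, $\nu_u=\gamma_u-t_u$ and $V_k=\sum_ua_u|\nu_u|_2^k$. For $0\le j\le K$,
\[
\mathcal A\Big(C\sum_{k=1}^js^{k/2}V_k\Big)\le C(V_{j+1}+1/n).
\]
The case $j=0$ also holds for the exhaustive estimator.
\end{lemma}

\begin{proof}
Put $\omega_0=1/(1+\sum_ve^{\ell_v})$ and $\omega_u=\omega_0e^{\ell_u}$. Then $\partial_u\Pi=\omega_0\omega_u$, and $\partial_v\omega_u=\omega_u\{1(u=v)-\omega_v\}$ for $0\le u\le g$. Every derivative of $\partial_u\Pi$ is therefore $\omega_u$ times a polynomial in $\omega_0,\ldots,\omega_g$. As partial derivatives commute,
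\begin{equation}\label{eq:deriv}
|\partial_{u_1}\cdots\partial_{u_k}\Pi(\ell)|\le C\min_{l\le k}\exp(\ell_{u_l}),\qquad1\le k\le K+1.
\end{equation}
Choose grid points $b_u$ within $1/n$ of $b_u^0$, which is possible because $a_u\ge1/n$. Then $e^{b_u}\le Ca_u$, and replacing $b_u^0$ by $b_u$ changes \eqref{eq:pi} by at most $1/n$. Expand $\Pi$ to order $j$ around $(b_u+t_u^\T x)_u$, with increment $(\nu_u^\T x)_u$.

The term of order zero belongs to $\cL$. The term of order $k$ is a linear combination of the functions \eqref{eq:dict}. The absolute values of its coefficients sum to at most
\[
\sum_{u_1,\ldots,u_k}\min_le^{b_{u_l}}\prod_l|\nu_{u_l}|_1\le C\sum_ua_u|\nu_u|_1^k\le Cs^{k/2}V_k.
\]
The first inequality uses the index with the largest $|\nu_{u_l}|_1$, and the second uses $|\nu_u|_0\le2s$. In the same way, \eqref{eq:deriv} bounds the Taylor remainder by
\[
C\sum_ua_u\exp(|t_u^\T x|+|\gamma_u^\T x|)\,|\nu_u^\T x|^{j+1}.
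\]
By the Cauchy--Schwarz inequality, its $L_2$ norm is at most $CV_{j+1}$.

It remains to account for truncation. Each function \eqref{eq:dict} is bounded in absolute value by $C\exp(\max_u|t_u^\T x|)|x_{j_1}\cdots x_{j_k}|$. So it has a bounded fourth moment, and it leaves $[-\Lambda,\Lambda]$ with probability at most $\exp\{-c(\log n)^{4/3}\}$. The coefficients have polynomially bounded total mass. Truncation therefore changes the expansion by at most $1/n$ in $L_2$.
\end{proof}

\section{Analysis of the calibration step}

\begin{lemma}\label{lem:cal}
Suppose that, for some $L'\ge0$ and a deterministic $\rho\le n^{-c_0}$,
\[
\lambda^2+L\lambda+\mathcal A(L)^2+L'\lambda+\mathcal A(L')\le\rho.
\]
Then $\wh\beta-\beta_0=O_p(n^{-1/2}+\Lambda^4\rho)$. If $\rho\le n^{-1/2-c_0}$, the estimator gives root-$n$ inference.
\end{lemma}

\begin{proof}
Note that $1/n\le\lambda^2\le\rho\le1$.

\emph{Step 1: the propensity fit.} Write $\varrho_v=\varrho\{D-v(X)\}$ and $\mathcal E(v)=\E(\varrho_v-\varrho_\pi)$. Let $\bar v$ be $v$ truncated to $[0,1]$. Since $(D-\bar v)^2\le\varrho_v\le(D-v)^2$,
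\[
\|\bar v-\pi\|^2\le\mathcal E(v)\le\|v-\pi\|^2.
\]
Let $\mathbb G$ denote the average over $I_2$ minus the expectation, and write $v=\pi_0+\sum_h\theta_hh$. With probability at least $1-C/n$, simultaneously for all $v\in\cW(L)$,
\[
|\mathbb G(\varrho_{\pi_0}-\varrho_\pi)|\le C(\lambda\|\pi_0-\pi\|+\lambda^2),\qquad
|\mathbb G(\varrho_v-\varrho_{\pi_0})|\le C\Lambda L\lambda.
\]
The first bound is Bernstein's inequality with a union bound over $\cL$. For the second, $\varrho$ is $2$-Lipschitz and $|v-\pi_0|\le\Lambda L$. For each $\pi_0$, symmetrization and contraction bound the expected supremum over $\theta$ by $C\Lambda L\lambda$. The bounded differences inequality and a union bound over $\cL$ then give the claim.

Because $\|\pi_0-\pi\|\le\mathcal E(v)^{1/2}+\Lambda L$, we obtain
\[
|\mathbb G(\varrho_v-\varrho_\pi)|\le\mathcal E(v)/2+C(\lambda^2+\Lambda L\lambda).
\]
The empirical minimizer thus has $\mathcal E\le3\mathcal A(L)^2+C(\lambda^2+\Lambda L\lambda)$. With \eqref{eq:overlap}, this gives $\|\wh\pi-\pi\|^2\le C\Lambda\rho$. So $\phi=\pi/\wh\pi-1$ satisfies
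\begin{equation}\label{eq:phi}
|\phi|\le\Lambda,\qquad\|\phi\|^2\le C\Lambda^3\rho.
\end{equation}
We condition on a realization of $I_2$ for which this holds.

\emph{Step 2: feasibility.} Put $f^*=\mu\pi/\wh\pi=\mu(1+\phi)$. Then $|f^*|\le\Lambda$ and $\E(\psi DY/\wh\pi)=\E(\psi f^*)$. Every $\psi\in\Psi$ is bounded by $\Lambda^2$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ the average over $I_3$ in \eqref{eq:cal} is within
\[
C\Lambda\lambda(\|\psi\|+\Lambda^2\lambda)
\]
of $\E(\psi f^*)$ for all $\psi\in\Psi$. We condition on such a realization of $I_3$. The blocks, together with their predictions, are now independent and identically distributed.

In block $j$, with probability at least $1-C/n$, the same bound holds for $|\PP_j(\psi f^*)-\E(\psi f^*)|$, and also $\|\psi\|\le C\{(\PP_j\psi^2)^{1/2}+\Lambda^2\lambda\}$, for all $\psi\in\Psi$. The latter is Bernstein's inequality for $\psi^2$. Call this event $E_j$. Since $\Lambda\to\infty$, the values $f^*(X_i)$ satisfy \eqref{eq:cal} on $E_j$.

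\emph{Step 3: the bias.} Let $\mathcal G$ be generated by the covariates in $I_4$, and write $\xi_i=\xi_i(\beta_0)$. The predictions are $\mathcal G$-measurable. With a subscript $i$ denoting evaluation at $X_i$,
\[
\E(\xi_i\mid\mathcal G)=(1-\pi_i)(\mu_i-\beta_0)+\phi_i(\mu_i-f_i).
\]
Hence $\PP_j\xi=N^{-1/2}U_j+B_j$, where
\[
U_j=\sqrt N\,\PP_j\{\xi-\E(\xi\mid\mathcal G)+(1-\pi)(\mu-\beta_0)\},\qquad
B_j=-\PP_j(\mu\phi^2)+\PP_j\{\phi(f^*-f)\}.
\]
Write $\pi=\pi_0+\sum_h\theta_hh+e$ with $|\theta|_1\le L'$ and $\|e\|=\mathcal A(L')$. With $\psi_0=(\pi_0-\wh\pi)/\wh\pi\in\Psi$,
\[
\phi=\psi_0+\sum_h\theta_hh/\wh\pi+e/\wh\pi,\qquad\|\psi_0\|\le\|\phi\|+\Lambda^2L'+\Lambda\|e\|.
\]
On $E_j$, both $f$ and $f^*$ satisfy \eqref{eq:cal}. Therefore
\[
|\PP_j\{\phi(f^*-f)\}|\le2\Lambda^2\lambda\{(\PP_j\psi_0^2)^{1/2}+\Lambda^2\lambda\}+4\Lambda^4L'\lambda+2\Lambda^2\PP_j|e|.
\]
Off $E_j$, we use $|B_j|=|\PP_j\{\phi(\mu-f)\}|\le2\Lambda^2$. Taking expectations and using \eqref{eq:phi},
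\begin{equation}\label{eq:bias}
\E|B_j|\le C\Lambda^4\rho.
\end{equation}

\emph{Step 4: the fluctuation.} We have $\E U_j=0$ and $|\xi_i|\le z_i=(1+|f_i|)/\wh\pi_i\le2\Lambda^2$. Moreover, $z_i\le6/\pi_i$ unless $|\phi_i|>1$ or $|f_i|>2$. On $E_j$, the optimality of $f$ gives
\[
\PP_j1(|f|>2)\le\PP_j(|f|-1)_+\le\PP_j(|f^*|-1)_+\le\PP_j|\phi|.
\]
By \eqref{eq:overlap} and \eqref{eq:phi}, $\E\PP_jz^4\le C+C\Lambda^8(\|\phi\|+1/n)\le C$. The variables $\xi_i-\E(\xi_i\mid\mathcal G)$ are independent and centered given $\mathcal G$. The variables $(1-\pi_i)(\mu_i-\beta_0)$ are independent, centered and bounded. It follows that $\E U_j^4\le C$. Since
\[
\wh\beta-\beta_0=\sum_j\PP_j\xi\Big/\sum_j\PP_j(1-D)
\]
and $JN\asymp n$, this and \eqref{eq:bias} prove the first claim.

For the second claim, put $\wh w=(1-\wh\pi)/\wh\pi$. The bound on $\mathrm{Var}(Y\mid X)$ and the Cauchy--Schwarz inequality give
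\[
\E U_j^2\ge B^{-1}\E(\pi\wh w^2)\ge B^{-1}\{\E(\pi\wh w)\}^2=B^{-1}(1-\kappa+\E\phi)^2\ge c.
\]
If $\rho\le n^{-1/2-c_0}$, then $\sqrt N\sum_j|B_j|=o_p(1)$ and $\sqrt N|\wh\beta-\beta_0|=o_p(1)$. So $\max_j|\sqrt N\PP_j\xi(\wh\beta)-U_j|=o_p(1)$, and
\[
\frac{\wh\beta-\beta_0}{\se}=\frac{J^{-1/2}\sum_jU_j+o_p(1)}{(J^{-1}\sum_jU_j^2)^{1/2}+o_p(1)}.
\]
Lyapunov's theorem for the numerator and Chebyshev's inequality for the denominator give the normal limit. The same bounds give $\se=O_p(n^{-1/2})$. All constants are uniform over $\cP$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(i)]
For the exhaustive estimator, $\log|\cL|\le Cs\log n$, so $\lambda^2\le Cs\log^2n/n$. The net contains vectors $t_u$ with $V_1\le1/n$. Lemma~\ref{lem:taylor} with $j=0$ gives $\mathcal A(0)\le C/n$. Apply Lemma~\ref{lem:cal} with $L=L'=0$ and $\rho=Cs\log^2n/n$.
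\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:list}. Since $|\nu_u|_2\le2B$ and $a_u\ge\alpha$, we have $|\nu_u|_2\le C\delta\log n$. Hence
\[
V_1\le C\eta^{1/2}\log n,\qquad V_k\le C\eta\delta^{k-2}\log^kn\quad(2\le k\le K+1).
\]
The list and the dictionary have polynomial size, so $\lambda\le Cn^{-1/2}\log n$. Lemma~\ref{lem:taylor} with $j=1$ gives $\mathcal A(L)\le C(\eta\log^2n+1/n)$.

Next use Lemma~\ref{lem:taylor} with $j=K$, and let $L'=C\sum_{k\le K}s^{k/2}V_k$. We have $s^{k/2}\le\sqrt n$ for $k\le K$ and $s^{(K+1)/2}\ge\sqrt n$. Therefore
\[
L'\lambda+\mathcal A(L')\le\Lambda\Big\{(s\eta/n)^{1/2}+\sum_{k=2}^{K+1}T_k+1/n\Big\}.
\]
Since $\eta\le\min(1,s/\sqrt n)$, we have $\eta^2\le T_2$. If $s\le\sqrt n$, then $(s\eta/n)^{1/2}=(n^{-1/2}T_2)^{1/2}$. If $s>\sqrt n$, then $T_2=\eta\ge s/(2n)$, so $(s\eta/n)^{1/2}\le2T_2$. Thus the inequality required by Lemma~\ref{lem:cal} holds with
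\[
\rho=\Lambda^2\{1/n+(n^{-1/2}R_n)^{1/2}+R_n\}.
\]
This is polynomially small because $R_n\le\eta\le n^{-c_0}$. The error bound follows from $\Lambda^6(n^{-1/2}R_n)^{1/2}\le n^{-1/2}+\Lambda^{12}R_n$. If $R_n\le n^{-1/2-c_0}$, then $\rho\le n^{-1/2-c}$, and Lemma~\ref{lem:cal} gives root-$n$ inference.
\end{proof}

\section{Proofs of the unconditional lower bounds}

\subsection{A family of alternatives}

We use hidden-direction alternatives, as in \citet{DKS}, and hide the same direction in the source shifts and in the outcome regression. Take $\Sigma=I_p$, $\kappa=1/2$ and $Y\in\{-1,1\}$. Under the null $P_0$, all shifts are zero and $Y$ is an independent fair sign, so $\beta_0=0$. The null always has the same shares as the alternatives with which it is compared.

Let $Z\sim\cN(0,1)$, and let $H_j$ be the orthonormal Hermite polynomials. Fix $k\ge1$. Take the monic orthogonal polynomial of degree $k$ for the normal law restricted to $[-1,1]$, extend it by zero, and scale it by a positive constant to obtain $G$ with $|G|\le1/2$. Its coefficients $G_j=\E\{G(Z)H_j(Z)\}$ satisfy $G_j=0$ for $j<k$ and $G_k>0$. For $k=2$, the function $G$ is even.

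Given shares $a_u$ and numbers $|d_u|\le1/4$, put
\[
r(z)=\sum_ua_ue^{d_uz-d_u^2/2}=1+\sum_{j\ge1}\frac{c_j}{\sqrt{j!}}H_j(z),\qquad c_j=\sum_ua_ud_u^j.
\]
On $[-1,1]$ we have $r\ge1/2$. For a set $S$ of $s$ coordinates, let $v_S=1_S/\sqrt s$ and $z=v_S^\T x$. For $0<b\le1/2$, define $P_S$ by
\[
\gamma_u=d_uv_S,\qquad\mu(x)=b\,G(z)/r(z).
\]
Then $|\mu|\le1/2$, so $P_S\in\cP$ whenever the shares are at least $\alpha$. The target mean $\beta_1=b\,\E\{G(Z)/r(Z)\}$ does not depend on $S$. The identity $1/r=1-(r-1)+(r-1)^2/r$ gives
\begin{equation}\label{eq:sep}
\bigg|\beta_1+b\sum_{j\ge k}\frac{c_jG_j}{\sqrt{j!}}\bigg|\le b\sum_{j\ge1}\frac{c_j^2}{j!}.
\end{equation}

Let $L_S=dP_S/dP_0$ for one record, and put $\Gamma(S,S')=\E_0\{(L_S-1)(L_{S'}-1)\}$ and $t=|S\cap S'|$. Suppose that $m=0$, or that all $d_u$ are equal. Then $L_S=1+D\{r(z)-1+bYG(z)\}$. The projections on $v_S$ and $v_{S'}$ have correlation $t/s$, so Mehler's formula gives
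\begin{equation}\label{eq:gamma}
\Gamma(S,S')=\frac12\sum_{j\ge1}\Big(\frac{c_j^2}{j!}+b^2G_j^2\Big)\Big(\frac ts\Big)^j.
\end{equation}
For fixed $S$, uniform $S'$ and $p\ge s^2$,
\begin{equation}\label{eq:tail}
\PP(t\ge j)\le\binom sj(s/p)^j\le1/j!.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stat}(ii)}

Take equal shares, $k=1$, and $d_u=b=d$ with $d^2=c's/n$ for a small constant $c'$. Since $d\to0$, \eqref{eq:sep} gives $|\beta_1|\ge cd^2$. By \eqref{eq:gamma}, $0\le\Gamma\le2c't/n$. By \eqref{eq:tail}, the $\chi^2$ divergence of the uniform mixture of the laws $P_S^n$ from $P_0^n$ is
\[
\E(1+\Gamma)^n-1\le\sum_{j\ge1}\frac{e^{2c'j}-1}{j!}\le1
\]
if $c'$ is small enough. The total variation distance is then at most $1/2$. So every estimator has error at least $|\beta_1|/2$ with probability at least $1/4$, under $P_0$ or under some $P_S$.

For the term $n^{-1/2}$, let $P'$ agree with $P_0$ except that the independent response has mean $1/(2\sqrt n)$. Then $\chi^2(P'^n,P_0^n)\le e^{1/8}-1$, and the same argument applies. \qed

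\subsection{Proof of Theorem~\ref{thm:lower}}

The law $P'$ above handles the term $n^{-1/2}$. For (ii), this was just shown. For (i), $\chi^2(P_0,P')\le1/n$ implies
\[
|P_0q-P'q|\le\{P'q(1-P'q)/n\}^{1/2}
\]
for every query. The answer $P_0q$ is thus always valid under both laws.

It remains to treat $R_n^*$. Put $\zeta=n^{-\epsilon/\{4(K+2)\}}$. We construct families, with $2\le k\le K+1$, for which
\begin{equation}\label{eq:goal}
|\beta_1|\ge cn^{-3\epsilon/4}R_n^*,\qquad0\le\Gamma(S,S')\le C\min(1,\zeta^2t^k/n).
\end{equation}

\emph{Construction for $m=0$ and $\sigma<1/2$.} Here $\eta=s/\sqrt n\to0$ and $T_2=\eta^2$. The maximum in \eqref{eq:rate} is attained at some index at most $K+1$. If $R_n\le n^{\epsilon/2}T_2$, take $k=2$. Otherwise take $k$ to be such a maximizer, so that $\delta^{k-2}\ge n^{\epsilon/2}\eta$. In both cases, $T_k\ge n^{-\epsilon/2}R_n$.

Put $a=\max(\alpha,\eta)\le1/4$, so that $a\delta^2=\eta$. Let
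\[
d=\zeta\delta,\qquad b=\zeta\min(1,s^{k/2}/\sqrt n).
\]
Give the first source the share $a$ and $d_1=d$. Give each other source the share $(1-a)/(g-1)\ge\alpha$ and $d_u=-ad/(1-a)$. Then $c_1=0$, and $(2/3)ad^j\le c_j\le(4/3)ad^j$ for $j\ge2$. By \eqref{eq:sep},
\[
|\beta_1|\ge b\,(cad^k-Cad^{k+1}-Ca^2d^4).
\]
The second term is negligible because $d\to0$. So is the third if $k=2$. If $k>2$, then
\[
ad^k=\zeta^k\eta\delta^{k-2}\ge n^{\epsilon/4}\eta^2\ge n^{\epsilon/4}a^2d^4,
\]
so the third term is again negligible. Thus $|\beta_1|\ge c\zeta^{k+1}T_k\ge cn^{-3\epsilon/4}R_n$. By \eqref{eq:gamma},
\[
0\le\Gamma\le C\zeta^4\eta^2(t/s)^2+b^2(t/s)^k\le C\min(1,\zeta^2t^k/n).
\]

\emph{Construction in the remaining cases.} Take $k=2$, $d^2=\zeta^2\eta$ and $b=\zeta\min(1,s/\sqrt n)$. Give the first source the share $1/2$ and $d_1=d$. Give each other source the share $1/\{2(g-1)\}$ and $d_u=-d$. Then $r(z)=e^{-d^2/2}\cosh(dz)$, and \eqref{eq:sep} gives $|\beta_1|\ge cbd^2=c\zeta^3T_2$.

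By the calculation in \eqref{eq:gamma}, unlabeled records contribute between $0$ and $C(d^4+b^2)(t/s)^2$ to $\Gamma$. For a labeled record from a source with $d_u=\pm d$,
\[
L_S=e^{\pm dz-d^2/2}+bYG(z)\{1\pm\tanh(dz)\}.
\]
The two signs are equally likely under $P_0$, so the cross terms between $G(z)$ and $G(z)\tanh(dz)$ cancel. The latter function is odd, hence centered, and is bounded by $d$. By Mehler's formula, labeled records contribute between $0$ and $C(m/n)\{d^2t/s+b^2(t/s)^2\}$. Since $\eta\le s/\sqrt n$ and $m\eta\le s$, the total is at most $C\min(1,\zeta^2t^2/n)$. This proves \eqref{eq:goal}.

Now choose the exponent $c$ in the theorem so small that $j_0=\lceil n^c\rceil$ satisfies $\zeta^2j_0^{K+1}\to0$.

\emph{Proof of (i).} We use the correlation argument of \citet{Feldman}. Fix a query $q$, and suppose that $P_0q$ is not a valid answer under $P_S$. Then $\Delta=|P_Sq-P_0q|$ exceeds both $1/n$ and $\{P_Sq(1-P_Sq)/n\}^{1/2}$. Hence
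\[
0<\mathrm{Var}_0(q)\le P_0q(1-P_0q)\le P_Sq(1-P_Sq)+\Delta\le2n\Delta^2,
\]
where the first inequality holds because $P_S$ is absolutely continuous with respect to $P_0$.

Let $\mathcal S$ be the collection of such sets $S$ for which $P_Sq-P_0q$ has a given sign. Suppose it is nonempty, and let $\varpi$ be its uniform probability. Average $\mathrm{Cov}_0(q,L_S)=P_Sq-P_0q$ over $\mathcal S$ and apply the Cauchy--Schwarz inequality. This shows that the average of $\Gamma$ over $\mathcal S\times\mathcal S$ is at least $1/(2n)$. By \eqref{eq:goal} and \eqref{eq:tail}, the same average is at most $1/(4n)+C/(\varpi\,j_0!)$. Therefore $\varpi\le Cn/j_0!$.

Let the oracle answer $P_0q$ whenever this is valid, and the true mean otherwise. Fix the internal randomness of the estimator, and consider the queries that it makes under $P_0$. For uniform $S$, the probability that any of their answers changes under $P_S$ is at most $Cn\exp(n^c)/j_0!=o(1)$. So the outputs under $P_0$ and $P_S$ agree with probability $1-o(1)$. No output is at distance less than $|\beta_1|/2$ from both $0$ and $\beta_1$. The error is therefore at least $|\beta_1|/2$ with probability at least $1/2-o(1)$, under $P_0$ or under some $P_S$.

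\emph{Proof of (ii).} Let $\bar P$ be the uniform mixture of the laws $P_S^n$, and denote the records by $O_i$. Under $P_0^n$, the Hoeffding component of $d\bar P/dP_0^n$ indexed by a set $I$ of records is $\E_S\prod_{i\in I}\{L_S(O_i)-1\}$. Its squared norm is $\E\Gamma^{|I|}$.

By \eqref{eq:tail}, $\E t^l\le\sum_{j\ge1}j^l/j!\le e\,l^l$ for $l\ge1$, since the sum is $e$ times the $l$th Bell number. The components of orders $1,\ldots,j_0$ therefore have total squared norm
\[
\sum_{i=1}^{j_0}\binom ni\E\Gamma^i\le e\sum_{i\ge1}\{C\zeta^2(kj_0)^k\}^i\le1.
\]
An estimator $\widetilde\beta$ of degree at most $j_0$ is orthogonal to all higher components. Hence $|\E_{\bar P}\widetilde\beta-\E_0\widetilde\beta|\le\{\mathrm{Var}_0(\widetilde\beta)\}^{1/2}$. Each of the three terms on the right of
\[
|\beta_1|\le|\beta_1-\E_{\bar P}\widetilde\beta|+|\E_{\bar P}\widetilde\beta-\E_0\widetilde\beta|+|\E_0\widetilde\beta|
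\]
is thus at most the worst-case root mean squared error. That error is at least $|\beta_1|/3$. \qed

\section{Proof of Theorem~\ref{thm:pc}}

The first two steps turn planted clique into a sparse Gaussian mixture, by the Gaussianization of \citet{MW} and the block rotation of \citet{BB}. The third step converts mixture detection into estimation of a target mean.

We may assume $\epsilon<1$. Let $\ell$ be a power of two with $n^{1/2+\epsilon/4}\le\ell<2n^{1/2+\epsilon/4}$, and let $k_0=\lceil n/\ell\rceil$. These parameters satisfy the requirements of Condition~\ref{as:pc}. Put
\[
\vartheta=\min\{1/\log n,\ (\ell/s)^{1/2}\},\qquad d^2=\vartheta^2s/\ell\le1.
\]
Then $d^4\ge\min(1,n^{-\epsilon}s^2/n)$ for large $n$.

\emph{Step 1.} Let $\varphi$ be the standard normal density, and put $\chi(x)=\min(e^{\vartheta x-\vartheta^2/2}-1,1)$. Replace each entry equal to one by an independent draw from the density proportional to $(1+\chi)\varphi$. Replace each zero by a draw from the density proportional to $(1-\chi)\varphi$. Rejection sampling does this in polynomial time, with exponentially small failure probability.

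The truncation in $\chi$ is active only for $x>(\log2)\log n$. Both normalizing constants are therefore within $\exp(-c\log^2n)$ of one. Up to a total variation error of this order, a fair bit becomes $\cN(0,1)$ and a planted entry becomes $\cN(\vartheta,1)$. The error summed over all entries is $o(1)$.

\emph{Step 2.} Multiply each block of rows by an orthogonal Hadamard matrix, whose entries are $\pm\ell^{-1/2}$. Then multiply each row by an independent fair sign. These operations preserve the standard Gaussian noise. Up to the error of Step 1, the rows under the null are independent $\cN(0,I_p)$ vectors. Under the alternative with column set $S$, they are independent draws from
\[
\tfrac12\cN(dv_S,I_p)+\tfrac12\cN(-dv_S,I_p).
\]

\emph{Step 3.} For each of $n$ records, draw a fair bit $D$ and a fair sign $W$. If $D=1$ and $W=1$, let $X$ be the next unused row. Otherwise draw $X\sim\cN(0,I_p)$. Set $Y=W$ with probability $3/4$, and $Y=-W$ otherwise.

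Under the null, the records have law $P_0$ and $\beta_0=0$. Under the alternative, the source covariates are a mixture with means $dv_S$, $-dv_S$, $0$ and shares $1/4$, $1/4$, $1/2$. Split the last component into $g-2$ equal sources, so that all shares are at least $\alpha$. With $r(z)=e^{-d^2/2}\cosh(dz)$ and $z=v_S^\T x$, Bayes' rule gives
\[
\E(Y\mid X=x,D=1)=\frac{r(z)-1}{2\{r(z)+1\}}\in[-1/2,1/2].
\]
No labels are observed. The records therefore have the same law as under the member of $\cP$ with these sources and this common outcome regression. Since $\E r(Z)=1$, its target mean is
\[
\beta_1=-\frac14\,\E\frac{\{r(Z)-1\}^2}{r(Z)+1}.
\]
The ratio $|\beta_1|/d^4$ is positive and continuous on $(0,1]$. As $d\to0$, $\{r(z)-1\}/d^2\to(z^2-1)/2$, so Fatou's lemma gives the ratio a positive lower limit. Hence $\beta_1\le-2cd^4$ for an absolute constant $c>0$.

Suppose that a polynomial-time estimator violated the theorem with this $c$. Apply it to the constructed records, and reject the null when $\widetilde\beta\le-cd^4$. Each error probability has upper limit below $1/2$. This contradicts Condition~\ref{as:pc}. \qed

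\section{Proof of Corollary~\ref{cor}}

If $s^2\le n^{-c_0}(m+\sqrt n)$, then $s\eta\le n^{-c_0}$ and $s\delta^2\le s\eta/\alpha\le1$. So
\[
T_k\le n^{-1/2}s\eta\,(s\delta^2)^{(k-2)/2}\le n^{-1/2-c_0}\quad\text{for all }k\ge2,
\]
and Theorem~\ref{thm:upper} applies. Suppose instead that $s^2\ge n^{c_0}(m+\sqrt n)$. For $\sigma\le1/2$, $T_2=s\eta/\sqrt n\ge n^{c_0-1/2}$. For $\sigma>1/2$, $T_2=\eta\ge s/(2n)$. Both bounds exceed $n^{-1/2}$ by a power of $n$, which proves (i).

For (ii), $\eta=s/\sqrt n$ and $\delta^2\asymp\eta$. Thus $T_2=s^2/n$, $T_3\asymp\min(s^3n^{-5/4},s^{3/2}n^{-3/4})$, and $T_k\le\eta\delta^2\le CT_2$ for $k\ge4$. Comparing these terms with $n^{-1/2}$ gives the three ranges. \qed

\end{document}
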